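# Field and intensity statistics inside an open wave-chaotic cavity with preserved time-reversal invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the joint law of the outgoing wave and of the field at finitely many inner points of a chaotic cavity, described by the Heidelberg model at the band centre with a large Gaussian Hamiltonian of Dyson class $\beta=1,2$ or $4$. The number $M$ of channels is fixed, while the couplings, the incoming wave and the uniform absorption are arbitrary. Only the known lossless one-channel case with $\beta=1$ is excluded. The proof is rigorous and gives convergence in total variation. The result extends the $\beta=2$ formulas of Fyodorov and Safonova to both time-reversal invariant classes. It proves their conjecture that, without losses, the intensity density decays as $I^{-(\beta M/2+2)}$. We also find the limiting law of the largest intensity over many points. Up to scale, it coincides with the law of the mean intensity per point for $\beta=4$, but not for $\beta=1$.

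## I. Introduction

The subject of this paper is the stationary wave that builds up inside a chaotic cavity when a monochromatic signal enters through $M$ channels. In the Heidelberg approach [1] the wave operator of the closed cavity is replaced by a large Gaussian random matrix. The matrix belongs to the GUE ($\beta=2$) if time-reversal invariance is broken, and to the GOE ($\beta=1$) or GSE ($\beta=4$) if it is preserved.

For $\beta=2$, Fyodorov and Safonova [2] computed the distribution of the local intensity by supersymmetry, for arbitrary couplings and illumination; see also Sec. 5.4 of the review [3]. They showed that the joint density of several intensities depends only on their sum. At perfect coupling they found that the rescaled maximum has the same law as the mean intensity per point. They left three problems open for $\beta=1,4$:

1. to find the one-point and multipoint laws at arbitrary coupling;
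2. to prove the tail $I^{-(\beta M/2+2)}$, conjectured in their Remark 6 (where the parentheses in the exponent are missing);
3. to decide whether the law of the maximum still agrees with that of the mean intensity.

Parts of the time-reversal invariant problem have been treated before. With one channel and no losses the intensity is a local density of states, whose law is known [4, 5]. Pnini and Shapiro [6] modelled the field by a complex Gaussian with unequal variances of its real and imaginary parts; see also [7]. Brouwer [8] recognized that this asymmetry, the phase rigidity, itself fluctuates. He studied its law for ideal lossless leads, starting from the joint distribution of the scattering and time-delay matrices [9]. That distribution was extended to non-ideal contacts in [10], and it contains the lossless problem implicitly, as a matrix integral. The distribution of a single off-diagonal scattering amplitude is known for the GOE [11] and the GSE [12]. Its weak-probe limit corresponds to one observation point and one illuminated channel. The one-channel reflection law with absorption was found in [13].

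We solve the three problems, the first and third also in the presence of absorption. The field is Gaussian with a random covariance, as in the picture of [6, 8]. Our main result is the explicit joint density of this covariance and of all outgoing amplitudes.

The method is to write down the law of the whole solution of the wave equation by a Kac–Rice change of variables. Related computations for eigenvectors of non-Hermitian matrices appear in [14, 15]. The Jacobian is averaged using the duality for characteristic polynomials of Brézin and Hikami [16]; see also [17].

## II. Formulation of the problem and the main results

The cavity has $N$ sites. Each site and each channel carries one complex amplitude for $\beta=1,2$, and two for $\beta=4$. Time reversal is $\Theta x=\bar x$ for $\beta=1$ and $\Theta x=\Omega\bar x$ for $\beta=4$, where $\Omega$ is a direct sum of blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. The Hermitian matrix $H$ commutes with $\Theta$ when $\beta\neq2$, and has density proportional to $\exp(-\frac{\beta N}{4}\operatorname{tr}H^2)$. Here $\operatorname{tr}$ counts each Kramers pair once, while $\operatorname{Tr}$ is the ordinary trace.

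Channel $c$ is attached to site $c$ with strength $\gamma_c>0$, so that $W=\binom{\gamma^{1/2}}{0}$ with $\gamma=\operatorname{diag}(\gamma_c)$. For $\beta=4$ each entry is doubled. Observation points are sites $r>M$. By invariance of the ensemble, this covers any orthogonal channel vectors and observation vectors that respect the symmetry.

As in [2] we work at energy $E=0$, and add uniform absorption $\epsilon\geq0$. An incoming wave $a\neq0$ produces the inner field $u$ and the outgoing wave $b=Sa$:

$$
A=i\eta-H+iWW^\dagger,\qquad \eta=\frac{\epsilon}{2N},\qquad u=A^{-1}Wa,\qquad b=a-2iW^\dagger u. \tag{1}
$$

The intensity at site $r$ is $|u(r)|^2$.

**Throughout, $M,\gamma,a,\epsilon$ are fixed, $N\to\infty$, and the case $\beta=M=1$, $\epsilon=0$ is excluded.** In that case $u$ is real up to a phase.

Put

$$
\tau=|u|^2/N,\qquad\text{and, for }\beta=1,\qquad \sigma=u^Tu/N,\quad V=\tau^2-|\sigma|^2,\quad (\alpha,\xi)=(\tau,\sigma)/V. \tag{2}
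$$

The ratio $\sigma/\tau$ is the phase rigidity. For $\beta\ne2$ the variable $\sigma$ is to be omitted everywhere. Flux conservation and Kramers symmetry give

$$
\Delta:=|a|^2-|b|^2-2\epsilon\tau=0,\qquad\text{and, for }\beta=4,\qquad(\Theta a)^\dagger b=0. \tag{3}
$$

Let $g=\frac12(\gamma^{-1}+\gamma)$ be the diagonal matrix of the usual coupling constants $g_c\geq1$, and let $k=\frac12(\gamma^{-1}-\gamma)$. Define

$$
\Sigma=\tfrac12(a^\dagger ga+b^\dagger gb)-\operatorname{Re}b^\dagger ka,\qquad
\Xi=a^Tgb-\tfrac12(a^Tka+b^Tkb). \tag{4}
$$

Set $\hat a=a$, $\hat b=b$ for $\beta=2$. For $\beta=1,4$ use the two-column matrices $\hat a=(a,\Theta b)$ and $\hat b=(b,\Theta a)$. For $\lambda\in(-1,1)$ put $\mu=\sqrt{1-\lambda^2}$, $R=(g+\lambda)^{-1}$ and

$$
Z=B-\hat b^\dagger kR\,\hat a,\qquad
B=\begin{pmatrix}|a|^2&\overline{a^Tb}+2\epsilon\bar\sigma\\ a^Tb&|a|^2\end{pmatrix}\ \ (\beta=1),\qquad B=|a|^2\mathbf 1\ \ (\beta=2,4). \tag{5}
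$$

To the three classes we attach the functions

$$
\Phi_1(\lambda)=\det\begin{pmatrix}Z&-\mu\,\hat b^\dagger R\hat b\\ \mu\,\hat a^\dagger R\hat a&Z^\dagger\end{pmatrix}, \tag{6}
$$

$$
\Phi_2(\lambda)=\big||a|^2-b^\dagger kRa\big|^2+\mu^2(a^\dagger Ra)(b^\dagger Rb),\qquad
\Phi_4(\lambda)=\Phi_2(\lambda)-\mu^2|a^\dagger R\,\Theta b|^2. \tag{7}
$$

Finally, let

$$
D_\beta=\int d\nu_\beta\prod_j\Pi(\lambda_j)\Phi_\beta(\lambda_j),\qquad \Pi(\lambda)=e^{\epsilon\lambda}\prod_{c=1}^M(g_c+\lambda). \tag{8}
$$

There is one variable $\lambda_j\in(-1,1)$ for $\beta=1,2$ and there are two for $\beta=4$. The probability measures are

$$
d\nu_1=\tfrac34(1-\lambda^2)\,d\lambda,\qquad d\nu_2=\tfrac12\,d\lambda,\qquad
d\nu_4=\frac{|\lambda_1-\lambda_2|\,d\lambda_1d\lambda_2}{8\sqrt{(1-\lambda_1^2)(1-\lambda_2^2)}}. \tag{9}
$$

The proof will show that $\Pi\Phi_\beta$ is $e^{\epsilon\lambda}$ times a polynomial in $\lambda$, so $D_1$ and $D_2$ are elementary functions. Densities of complex variables refer to Lebesgue measure on their real and imaginary parts.

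**Theorem.** *For any $L$ distinct observation points, with $L$ fixed, the law of $(b,\tau,\sigma,u(r_1),\dots,u(r_L))$ converges in total variation. In the limit, $(b,\tau,\sigma)$ has the following density on $\tau>0$, $|\sigma|<\tau$:*

$$
p=\frac{D_1\,\delta(\Delta)}{24\pi\,(2\pi)^M\,V^{M/2+3}}\exp\Big(-\frac{\tau\Sigma-\operatorname{Re}\bar\sigma\Xi}{V}\Big)\qquad(\beta=1), \tag{10a}
$$

$$
p=\frac{D_2\,\delta(\Delta)}{(2\pi)^M\,\tau^{M+2}}\,e^{-\Sigma/\tau}\qquad(\beta=2), \tag{10b}
$$

$$
p=\frac{D_4\,\delta(\Delta)\,\delta^{(2)}\big((\Theta a)^\dagger b\big)}{\pi^{2M-1}\,\tau^{2M+2}}\,e^{-2\Sigma/\tau}\qquad(\beta=4). \tag{10c}
$$

*Given $(b,\tau,\sigma)$, the amplitudes $u(r_l)$ are independent centred Gaussians with $\langle|u(r_l)|^2\rangle=\tau$. For $\beta=1$ they satisfy $\langle u(r_l)^2\rangle=\sigma$. For $\beta=2$ and $4$ they are isotropic in $\mathbb C$ and $\mathbb C^2$, respectively.*

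In the rest of this section, averages and densities refer to the limiting law.

### A. Intensity at a single point

The theorem gives the intensity density as $\mathcal P(I)=\langle\mathcal P(I|\tau,\sigma)\rangle$, averaged over (10), where

$$
\mathcal P(I|\tau,\sigma)=V^{-1/2}e^{-\alpha I}\,\mathsf I_0(|\xi|I),\qquad \frac{e^{-I/\tau}}{\tau},\qquad \frac{4I}{\tau^2}e^{-2I/\tau}\qquad(\beta=1,2,4). \tag{11}
$$

Here $\mathsf I_n$ is the modified Bessel function. Without losses, $\tau$ and $\sigma$ can be integrated out.

**Corollary 1.** *(i) Let $\epsilon=0$. Relative to the delta functions in (10), the outgoing wave has density*

$$
\frac{(M+1)!\,D_1}{12(2\pi)^M(\Sigma^2-|\Xi|^2)^{(M+3)/2}},\qquad
\frac{M!\,D_2}{(2\pi)^M\Sigma^{M+1}},\qquad
\frac{(2M)!\,D_4}{\pi^{2M-1}(2\Sigma)^{2M+1}}\qquad(\beta=1,2,4). \tag{12}
$$

*Put $\kappa=\Sigma$ for $\beta=2,4$. For $\beta=1$ put $\kappa=\frac12(\Sigma+|\Xi|\cos\phi)$, with an independent uniform angle $\phi$. With $n=\beta M/2+1$,*

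$$
\mathcal P(I)=n\Big\langle\frac{\kappa^n}{(\kappa+I)^{n+1}}\Big\rangle\quad(\beta=1,2),\qquad
\mathcal P(I)=n(n+1)\Big\langle\frac{I\kappa^n}{(\kappa+I)^{n+2}}\Big\rangle\quad(\beta=4). \tag{13}
$$

*As $I\to\infty$, the product $I^{\beta M/2+2}\,\mathcal P(I)$ increases to a finite positive limit. The limit is $n\langle\kappa^n\rangle$ for $\beta=1,2$ and $n(n+1)\langle\kappa^n\rangle$ for $\beta=4$.*

*(ii) Let $\epsilon>0$. Then $I^{-1}\ln\int_I^\infty\mathcal P\to-\beta\epsilon/|a|^2$ as $I\to\infty$.*

Part (i) proves the tail conjecture of [2].

We call the cavity *ideal* if $\epsilon=0$ and all $g_c=1$, and we then normalize $|a|=1$. In an ideal cavity $\kappa=1$ for $\beta=2,4$. For $\beta=1$ the variable $\kappa$ has the $\mathrm{Beta}(M/2,M/2)$ law, so that

$$
\mathcal P(I)=\frac{(M/2+1)\,\Gamma(M)}{\Gamma(M/2)^2}\int_0^1\frac{\kappa^M(1-\kappa)^{M/2-1}}{(\kappa+I)^{M/2+2}}\,d\kappa. \tag{14}
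$$

For two channels this is $\mathcal P(I)=2\ln(1+1/I)-(3+2I)/(1+I)^2$.

**Remark 1.** The main formula of [2] is a marginal of the $\beta=2$ case of the theorem. Appendix B carries out the reduction for $M\geq2$.

**Remark 2.** The number of integrations need not grow with $M$. Take $\beta=1$ and $M\geq2$, and write $\delta(\Delta)=\frac12\int_{i\mathbb R}\frac{dz}{2\pi i}e^{z\Delta/2}$. The integral of (10a) over $b$ is then Gaussian. Put $\xi=xe^{2i\theta}$ with $x\ge0$, write $e^{-i\theta}a_c=a_{c+}+ia_{c-}$ and likewise for $b_c$, and set $w_{c\pm}=z+\alpha g_c\pm xk_c$. Completing the squares gives the absolutely convergent formula

$$
p(\tau,\sigma)=\frac{V^{-M/2-3}}{48\pi}\int_{i\mathbb R}\frac{dz}{2\pi i}\,e^{-\epsilon\tau z}\,[D_1]_z\prod_{c,\pm}w_{c\pm}^{-1/2}\exp\frac{a_{c\pm}^2(z^2-V^{-1})}{2w_{c\pm}}. \tag{15}
$$

Here $[D_1]_z$ is the Wick average of the polynomial $D_1$, with independent $b_{c\pm}$ of mean $(\alpha k_c\pm xg_c)a_{c\pm}/w_{c\pm}$ and variance $1/w_{c\pm}$.

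### B. Intensities at several points

**Corollary 2.** *The joint density of $L$ intensities is $\big\langle\prod_{l}\mathcal P(I_l|\tau,\sigma)\big\rangle$. For $\beta=4$ it is $I_1\cdots I_L$ times a function of $I_1+\dots+I_L$. For $\beta=1$ and $L\geq2$ it is never a function of the sum alone. For $\beta=1$ and $\epsilon=0$, the amplitudes $u_l=u(r_l)$ have joint density*

$$
\frac{(M+L+1)!}{\pi^L(M+1)!}\left\langle\frac{(\Sigma^2-|\Xi|^2)^{(M+3)/2}}{\big[(\Sigma+\sum_l|u_l|^2)^2-|\Xi+\sum_lu_l^2|^2\big]^{(M+L+3)/2}}\right\rangle, \tag{16}
$$

*where the average is over (12).*

The failure of the dependence on the sum was anticipated in the Conclusion of [2].

### C. The largest intensity in a multipoint observation

Define

$$
s=\tau+|\sigma|\quad(\beta=1),\qquad s=2\tau/\beta\quad(\beta=2,4). \tag{17}
$$

**Corollary 3.** *Let $L\to\infty$ together with $N$, subject only to $L\leq N-M$. Then*

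$$
\Big(\frac1L\sum_{l\le L}I_l,\ \frac{\max_{l\le L}I_l}{\ln L}\Big)\longrightarrow(\tau,s)\quad\text{in law}.
$$

*For $\beta=1$, the variable $s$ does not have the law of any constant multiple of $\tau$. In an ideal cavity with $\beta=1$, the variable $\omega=1/s$ has density*

$$
\frac{2^M(M-1)}{M+1}\,\omega^{M/2}e^{-\omega}\int_0^\infty(\omega+2x)^{M/2}\,x^{-M}e^{-x}\,\mathsf I_{M+1}(x)\,dx. \tag{18}
$$

For $M=2$, Eq. (18) says that $s$ has density $(1+16s)e^{-1/s}/(18s^4)$. The coincidence of laws observed in [2] thus persists for $\beta=4$, up to the factor $\frac12$, and fails for $\beta=1$.

## III. The method and derivations of the main results

We write $u=(u_\parallel,u_\perp)$ for the components on the first $M$ sites and on the remaining ones. The value of a field at a site is regarded as a real vector.

For $\beta=1$, let $G(x)$ be the $2\times2$ Gram matrix of $\operatorname{Re}x$ and $\operatorname{Im}x$, and put $C=G(u)/N$. The eigenvalues of $C$ are $\frac12(\tau\pm|\sigma|)$. For $\beta=2,4$, put $C=(\tau/\beta)\mathbf 1_\beta$. In all cases let $\|x\|_C^2=\sum_rx(r)^TC^{-1}x(r)$.

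Equation (1) is equivalent to

$$
Hu=y:=i\eta u-\tfrac12W(a+b),\qquad u_\parallel=\gamma^{-1/2}(a-b)/2i. \tag{19}
$$

The vector $\zeta=\big(u_\parallel,-\frac12\gamma^{1/2}(a+b)\big)$ satisfies $|\zeta|^2=\Sigma$ and $\zeta^T\zeta=\Xi$. Consequently the exponential in each line of (10) equals $e^{-\|\zeta\|_C^2/2}$. On $|b|\leq|a|$, the function $\Sigma$ lies between two positive constants.

Put $\hat u=(u,\Theta u)$ for $\beta=1,4$. From (1) and $\Theta A\Theta^{-1}=A^\dagger$ we get

$$
A\hat u=W\hat a+2i\eta\,(0,\Theta u),\qquad A^\dagger\hat u=W\hat b-2i\eta\,(u,0),\qquad W^\dagger\hat u=\frac{\hat a-\hat b}{2i}. \tag{20}
$$

For $\beta=2$ we put $\hat u=u$ and keep only the first columns.

### A. The law of the field at finite $N$

Call $u$ *regular* if the columns of $\hat u$ are linearly independent. For $N\geq2M$ the field (1) is almost surely regular. This is clear for $\beta=2,4$, since $u\neq0$. For $\beta=1$, suppose that $\bar u\propto u$.

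- If $\eta>0$, then (20) forces $u_\perp=0$. Hence $H_{\perp\parallel}u_\parallel=0$, whereas the Gaussian block $H_{\perp\parallel}$ is almost surely injective.
- If $\eta=0$, then (20) gives $\bar b\propto a$, so $|a^TSa|=|a|^2$. But $S$ is the Cayley transform of $-W^TH^{-1}W$, which has a density on the real symmetric matrices. For $M\geq2$ the event is therefore null.

Now fix a regular vector $u$, and let $P$ be the projector onto the orthogonal complement of the columns of $\hat u$. In a basis adapted to $P$ and to $\Theta$,

$$
H=\begin{pmatrix}h&h_1^\dagger\\h_1&H'\end{pmatrix}
$$

with independent Gaussian blocks. The matrix $H'$ is of class $\beta$, with $N-2$ sites for $\beta=1$ and $N-1$ sites otherwise. The pair $(h,h_1)$ and the vector $y=Hu$ determine each other, and $\beta N\operatorname{tr}(h^2+h_1^\dagger h_1)=\|y\|_C^2$. The Gaussian weight of $(h,h_1)$ is therefore

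$$
\mathcal W=\exp\Big(-\tfrac12\|y\|_C^2+\tfrac{\beta N}4\operatorname{tr}h^2\Big)\leq\exp\big(-\tfrac14\|y\|_C^2\big). \tag{21}
$$

Up to a factor depending only on $N$ and $\beta$, the law of $y$ is

$$
\mathcal J\,\mathcal W\,\delta_u(y)\,dy,\qquad \mathcal J=V^{-(N-1)/2},\quad\tau^{-(N-1)},\quad\tau^{-(2N-3)}\qquad(\beta=1,2,4). \tag{22}
$$

Here $\delta_u(y)=\delta(\operatorname{Im}u^\dagger y)$, multiplied by $\delta^{(2)}((\Theta u)^\dagger y)$ when $\beta=4$.

The Jacobian $\mathcal J$ arises as follows. For $\beta=2,4$, passing from $h_1$ to $Py$ gives $|u|^{-\beta(N-1)}$. The scalar $h$ gives $|u|^{-1}$, and rescaling the $\beta-1$ real delta functions gives $|u|^{\beta-1}$. For $\beta=1$, let $U,Y$ be the real $N\times2$ matrices of $u,y$. Passing from $h_1$ to $PY$ gives $V^{-(N-2)/2}$. Passing from $h$ to the symmetric matrix $U^TY=NC^{1/2}hC^{1/2}$ gives $V^{-3/2}$. Passing from $U^TY$ to $(1-P)Y$ gives $V$.

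For each $H$, the substitution $w=Au$ has Jacobian $|\det A|^2$. Hence, for a test function $F$,

$$
\int dw\,\big\langle F(A^{-1}w,w)\big\rangle=\int du\,\big\langle F(u,Au)\,|\det A|^2\big\rangle.
$$

On the right, $Au=i\Gamma u-y$ with $\Gamma=\eta+WW^\dagger$, and $y$ has the law (22). It follows that, for almost every $w$, the law of $A^{-1}w$ on the regular set is

$$
\mathrm{const}_{N,\beta}\ \mathcal J\,\mathcal W\,\big\langle|\det A|^2\big\rangle_{H'}\,\delta_u(y)\,du,\qquad y=i\Gamma u-w. \tag{23}
$$

We need (23) at the particular point $w=Wa$. The constraints are $u^\dagger\Gamma u-\operatorname{Im}u^\dagger w=0$ and, for $\beta=4$, the linear condition $(\Theta u)^\dagger w=0$. On their zero set, the derivative of the first along $u$ is $u^\dagger\Gamma u$. If this vanishes, then $\Gamma u=0$ and the derivative along $iw$ is $|w|^2$. Both directions preserve the linear condition, so the constraints have independent gradients whenever $w\neq0$.

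Tested against a continuous function with compact support in the regular set, (23) is therefore continuous in $w\neq0$. So is the law of $A^{-1}w$. Hence (23) holds at $w=Wa$. There $y$ is given by (19), and $\delta_u(y)$ is a numerical multiple of the delta functions in (10).

### B. Averaging the determinant

Given $Hu=y$, only $H'$ is random and (20) holds identically. On the range of $P$ put

$$
W'=PW,\qquad A'=i\eta-H'+iW'W'^\dagger,\qquad S'=1-2iW'^\dagger A'^{-1}W'.
$$

The matrix $S'$ is the scattering matrix of a passive system, so $\|S'\|\leq1$. By (20), $PA\hat u=W'\hat a$ and $PA^\dagger\hat u=W'\hat b$. Taking the Schur complement of $A'$ gives

$$
\det(\hat u^\dagger\hat u)\det A=\det A'\,\det\Big(\hat u^\dagger A\hat u-\hat b^\dagger\frac{1-S'}{2i}\hat a\Big).
$$

Again by (20), $2i\,\hat u^\dagger A\hat u=\hat b^\dagger\hat a-\hat a^\dagger\hat a-4\eta\,\hat u^\dagger(0,\Theta u)$. By (3) this equals $\hat b^\dagger\hat a-B$. Thus, up to a numerical factor,

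$$
\big\langle|\det A|^2\big\rangle_{H'}=\frac{\mathcal D_N}{\det(\hat u^\dagger\hat u)^2},\qquad
\mathcal D_N=\big\langle|\det A'|^2\,|\det(B-\hat b^\dagger S'\hat a)|^2\big\rangle_{H'}. \tag{24}
$$

By invariance of $H'$ we may replace $W'$ by $\binom{\gamma'^{1/2}}0$, where $\gamma'=W^\dagger PW$. We have $0\leq\gamma'\leq\gamma$. By (20), $\gamma'$ depends only on $(b,\tau,\sigma)$, and it tends to $\gamma$ when these are fixed.

Call a matrix $X$ *reciprocal* if $\Theta X\Theta^{-1}=X^\dagger$; for $\beta=2$ no condition is imposed. Let $\operatorname{Det}$ be the determinant for $\beta=1,2$. For $\beta=4$ let $\operatorname{Det}X=\operatorname{Pf}(X\Omega)/\operatorname{Pf}\Omega$, whose square is $\det X$. The following lemma is proved in Appendix A.

**Lemma.** *There are constants $c_N>0$, depending only on $N$ and $\beta$, such that, locally uniformly in reciprocal matrices $X$ acting on the first $M$ sites,*

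$$
\frac{\langle|\det(i\eta+X-H')|^2\rangle}{c_N}\to\int d\nu_\beta\prod_je^{\epsilon\lambda_j}\operatorname{Det}\mathcal M_X(\lambda_j),\qquad
\mathcal M_X(\lambda)=\begin{pmatrix}X+i\lambda&i\mu\\i\mu&X^\dagger-i\lambda\end{pmatrix}.
$$

Taking $X=i\gamma'$ gives the uniform bound

$$
\mathcal D_N/c_N\leq\mathrm{const}\cdot\sup_{\|S'\|\leq1}|\det(B-\hat b^\dagger S'\hat a)|^2\leq\mathrm{const}. \tag{25}
$$

The last step uses $|b|\leq|a|$ and $2\epsilon|\sigma|\leq|a|^2$.

To find the limit of $\mathcal D_N/c_N$, suppose first that $B_0=B-\hat b^\dagger\hat a$ is invertible. Sylvester's determinant identity gives

$$
\det A'\,\det(B-\hat b^\dagger S'\hat a)=\det B_0\,\det(i\eta+X-H'),\qquad X=i\gamma'^{1/2}\big(1+2\hat aB_0^{-1}\hat b^\dagger\big)\gamma'^{1/2}.
$$

This $X$ is reciprocal. For $\beta=1$, let $\mathsf x=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$; then $\hat b^\dagger=\mathsf x\hat a^T$ and $\mathsf xB_0$ is symmetric. For $\beta=4$, $B_0$ is scalar and $\hat a\hat b^\dagger=ab^\dagger+\Theta b\,(\Theta a)^\dagger$ is reciprocal. The Lemma therefore applies, with $\gamma'$ replaced by $\gamma$ in the limit.

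Since $(\gamma+\lambda)^2+\mu^2=2\gamma(g+\lambda)$, we have

$$
\operatorname{Det}\mathcal M_{i\gamma}=\prod_c2\gamma_c(g_c+\lambda),\qquad
\mathcal M_{i\gamma}^{-1}=\frac{-iR}{2\gamma}\begin{pmatrix}\gamma+\lambda&\mu\\\mu&-\gamma-\lambda\end{pmatrix}.
$$

Apply Sylvester's identity to the block-diagonal perturbation $\mathcal M_X-\mathcal M_{i\gamma}$, and use $R(\gamma+\lambda)=1-kR$. The result is

$$
|\det B_0|^2\,\frac{\det\mathcal M_X}{\det\mathcal M_{i\gamma}}=\det\begin{pmatrix}Z&-\mu\,\hat b^\dagger R\hat b\\\mu\,\hat a^\dagger R\hat a&Z^\dagger\end{pmatrix}. \tag{26}
$$

For $\beta=1,2$ the right side is $\Phi_\beta$. For $\beta=4$, $Z$ is the scalar $|a|^2-b^\dagger kRa$, and $\hat b^\dagger R\hat b$ is the adjugate of $\hat a^\dagger R\hat a$. The right side is then $\Phi_4^2$.

Finally, replace $B$ by $B+t\mathbf 1$ with real $t$, which preserves reciprocity. After multiplication by the powers of $\det B_0$ above, all expressions are polynomials in $t$ of bounded degree. This removes the invertibility assumption. For $\beta=4$, letting $t\to\infty$ also shows that the Pfaffian square root of (26) is $+\Phi_4$. In all cases,

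$$
\mathcal D_N/c_N\longrightarrow\det(2\gamma)\,D_\beta. \tag{27}
$$

Since $\operatorname{Det}\mathcal M_X$ is even in $\mu$, this also proves the polynomial property stated after (9).

### C. The limit $N\to\infty$

Decompose $du$ into a measure on $(\tau,\sigma)$ and the uniform probability measure on the fields with these values. The first is proportional to $V^{(N-3)/2}d\tau\,d^2\sigma$, $\tau^{N-1}d\tau$ or $\tau^{2N-1}d\tau$ for $\beta=1,2,4$; for $\beta=1$ this is the Wishart Jacobian [18].

The same decomposition applied to $u_\perp$ gives the density $\phi_N$ of $u_\parallel$ under the uniform measure. It is a constant times

$$
\det C^{-M/2}\,\det\Big(1-\frac{C^{-1}G(u_\parallel)}N\Big)^{(N-M-3)/2}\quad(\beta=1),\qquad
\det C^{-M/2}\Big(1-\frac{|u_\parallel|^2}{N\tau}\Big)^{\beta(N-M)/2-1}\quad(\beta=2,4),
$$

on the set where $G(u_\parallel)<NC$, respectively $|u_\parallel|^2<N\tau$. Hence $\phi_N$ converges pointwise to the density of $M$ independent Gaussians of covariance $C$. For large $N$ it also satisfies

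$$
\phi_N\leq\mathrm{const}\cdot\det C^{-M/2}\,e^{-\|u_\parallel\|_C^2/4}. \tag{28}
$$

Collect the powers of $V$ or $\tau$ from $du$, (22) and (24). Their product $\varrho$ is $V^{-3}$ for $\beta=1$ and $\tau^{-2}$ for $\beta=2,4$. Also $du_\parallel=db/\det(4\gamma)$. Relative to the delta functions, the exact density of $(b,\tau,\sigma)$ is therefore

$$
K_Nf_N,\qquad f_N=\frac{\varrho\,\phi_N\,\mathcal W\,\mathcal D_N}{c_N\det(4\gamma)}, \tag{29}
$$

where $K_N$ depends only on $N$ and $\beta$.

At fixed $(b,\tau,\sigma)$ we have $|\eta u|\to0$. We also have $h=O(1/N)$, because $\hat u^\dagger y$ is bounded. By (19), (21) and (27), $f_N$ converges pointwise to the corresponding function in (10), times a positive constant depending only on $\beta$. We now dominate this convergence.

Put $\zeta_N=(u_\parallel,y_\parallel)=\zeta+O(\eta)$. By (21), (25) and (28),

$$
f_N\leq\mathrm{const}\cdot\varrho\,\det C^{-M/2}\,e^{-\|\zeta_N\|_C^2/4}\sup_{\|S'\|\leq1}|\det(B-\hat b^\dagger S'\hat a)|^2. \tag{30}
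$$

*The cases $\beta=2,4$.* The right side is at most $\mathrm{const}\cdot\tau^{-\beta M/2-2}e^{-\mathrm{const}/\tau}$. This is integrable on the set (3), for $\epsilon=0$ and for $\epsilon>0$.

*The case $\beta=1$, $\epsilon=0$.* We use $d\tau\,d^2\sigma=V^3d\alpha\,d^2\xi$ and the integral

$$
\int_{|\xi|<\alpha}(\alpha^2-|\xi|^2)^{j/2}e^{-\alpha\Sigma+\operatorname{Re}\bar\xi\Xi}\,d\alpha\,d^2\xi=\frac{2\pi\,(j+1)!}{(\Sigma^2-|\Xi|^2)^{(j+3)/2}}. \tag{31}
$$

This is elementary for $\Xi=0$, and follows in general by a Lorentz transformation.

Take $|a|=1$ and put $t=a^Tb$. Here $B=\hat a^\dagger\hat a=\hat b^\dagger\hat b$, so $\hat aB^{-1/2}$ and $\hat bB^{-1/2}$ are isometries. Hence

$$
|\det(B-\hat b^\dagger S'\hat a)|\leq4\det B=4(1-|t|^2).
$$

Moreover $\zeta_N=\zeta$, and $G(\zeta)$ dominates a positive multiple of its value at $\gamma=1$. Thus $\Sigma^2-|\Xi|^2=4\det G(\zeta)\geq\mathrm{const}\cdot(1-|t|^2)$.

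By (31), the integral of the bound (30) over $(\tau,\sigma)$ is at most $\mathrm{const}\cdot(1-|t|^2)^{(1-M)/2}$. For $b$ uniform on the unit sphere, $t$ has density $\frac{M-1}\pi(1-|t|^2)^{M-2}$. The bound is therefore integrable for $M\geq2$.

*The case $\beta=1$, $\epsilon>0$.* We have $(i\eta-H_{\perp\perp})u_\perp=H_{\perp\parallel}u_\parallel$. With probability tending to one, $\|i\eta-H_{\perp\perp}\|\leq4$ and the smallest singular value of $H_{\perp\parallel}$ exceeds $\frac12$. We may therefore restrict $f_N$ to the set $|u_\perp|\geq|u_\parallel|/8$, which contains any fixed $(b,\tau,\sigma)$ for large $N$.

On this set, $\operatorname{Im}u^\dagger y=0$ and $y_\perp=i\eta u_\perp$ give

$$
|\operatorname{Im}u_\parallel^\dagger y_\parallel|=\eta|u_\perp|^2\geq\epsilon\tau/130.
$$

For every $\theta$, the left side is at most $|\operatorname{Re}e^{i\theta}\zeta_N|\,|\operatorname{Im}e^{i\theta}\zeta_N|$. Choosing $\theta$ to diagonalize the Gram matrix gives $\det G(\zeta_N)\geq(\epsilon\tau/130)^2$. The trace of $G(\zeta_N)$ lies between two positive constants. If $c_-$ is the smaller eigenvalue of $C$, it follows that

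$$
\|\zeta_N\|_C^2\geq\mathrm{const}\cdot\max(\tau^2/c_-,\,1/\tau)\geq\mathrm{const}\cdot c_-^{-1/3}.
$$

Since $\det C\geq c_-^2$, the bound (30) is uniformly bounded. After $\delta(\Delta)$ is used to eliminate $\tau$, the variables $(b,\sigma)$ range over a bounded set. This completes the domination.

*Normalization.* We have shown that $f_N$, restricted as above in the last case, converges in $L^1$. Since $K_N$ does not depend on $(M,\gamma,a,\epsilon)$, it remains to check that (10) has mass one in an ideal cavity with $M\geq2$. There $\Sigma=1$, $\Xi=t$, $k=0$ and

$$
\Phi_2=\Phi_4=\frac2{1+\lambda},\qquad \Phi_1=\frac{4(1-|t|^2)^2}{(1+\lambda)^2}.
$$

Integrating, with Selberg's formula [19] for $\beta=4$, gives

$$
D_1=\frac{6\cdot2^M(1-|t|^2)^2}{M(M+1)},\qquad D_2=\frac{2^M}M,\qquad D_4=\frac{4^M}{M(2M-1)}.
$$

For $\epsilon=0$, integrating (10) over $(\tau,\sigma)$ by (31) or by the gamma integral yields (12). We have $\int_{\mathbb C^j}\delta(1-|b|^2)\,db=\pi^j/(j-1)!$, where $j=M$ for $\beta=1,2$ and $j=2M-1$ for $\beta=4$. This gives mass one for $\beta=2,4$. For $\beta=1$ it gives $t$ the density

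$$
\frac{M-1}{2\pi}(1-|t|^2)^{(M-3)/2}, \tag{32}
$$

which also has mass one. Thus $(b,\tau,\sigma)$ converges in total variation to (10).

*The field.* By (23) and (24), given $(b,\tau,\sigma)$, the vector $u_\perp$ is uniform subject to its Gram matrix ($\beta=1$) or its norm ($\beta=2,4$). The density of $L$ of its components has the same form as $\phi_N$. It converges pointwise to that of independent Gaussians of covariance $C$. Scheffé's lemma completes the proof of the theorem. ∎

### D. Tails, several points and extreme values

*Proof of Corollary 2.* The product formula and the statement for $\beta=4$ follow from (11). For $\beta=1$, the conditional density of one amplitude is $\pi^{-1}V^{-1/2}\exp(-\alpha|u_l|^2+\operatorname{Re}\bar\xi u_l^2)$. Then (31) with $j=M+L$ gives (16).

Suppose that the joint density of the intensities depended only on their sum. Then $I_1/I_2$ would be distributed as a ratio $\mathcal E_1/\mathcal E_2$ of independent standard exponentials. For $\beta=1$, however, $I_l=\mathcal E_l(\tau+|\sigma|\cos\phi_l)$ with independent uniform angles $\phi_l$. Since $\sigma\neq0$ almost surely, the variance of $\ln(I_1/I_2)$ strictly exceeds that of $\ln(\mathcal E_1/\mathcal E_2)$. ∎

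*Proof of Corollary 1.* (i) Equation (12) was obtained above. For $\beta=2,4$, given $b$, the variable $\beta\Sigma/2\tau$ is gamma distributed with shape $n$. Averaging (11) gives (13).

For $\beta=1$, write $G=G(\zeta)$. The bracket in (16) with $L=1$ equals $4\det G\,(1+u_1^TG^{-1}u_1)$, with $u_1$ read as a real vector. Hence $u_1=G^{1/2}x$, where $x\in\mathbb R^2$ is independent of $b$ and has density proportional to $(1+|x|^2)^{-M/2-2}$. So $I=|x|^2\,e^TGe$ with a uniform unit vector $e$, and $e^TGe$ has the law of $\kappa$. This is (13).

As $\kappa$ is bounded and almost surely positive, the tail statement follows by monotone convergence. In an ideal cavity $\kappa$ has the law of $\frac12(1+\operatorname{Re}t)$, and (32) gives (14).

(ii) The largest eigenvalue of $C$ is $s/2$, and (3) gives $s\leq s_*:=|a|^2/(\beta\epsilon)$. The intensity is therefore stochastically dominated by $s_*/2$ times a chi-square variable with at most four degrees of freedom. This gives the upper bound.

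The function $D_\beta$ is a polynomial in the real and imaginary parts of $(b,\sigma)$. It is nonzero at the origin, where $Z$ is triangular with diagonal entries $|a|^2$. Indeed, the determinant (26) is at least $|\det Z|^2$, because $\hat a^\dagger R\hat a$ and $\hat b^\dagger R\hat b$ are nonnegative. So (10) is positive almost everywhere, and

$$
\operatorname{ess\,sup}\tau=|a|^2/2\epsilon,\qquad\operatorname{ess\,sup}s=s_*. \tag{33}
$$

Restricting to $s$ close to $s_*$ and to the top eigendirection of $C$ gives the lower bound. ∎

*Proof of Corollary 3.* For $\beta=1$, the real matrix of $u_\perp$ can be realized at finite $N$ as

$$
\mathcal G(\mathcal G^T\mathcal G)^{-1/2}\big(NC-G(u_\parallel)\big)^{1/2},
$$

where $\mathcal G$ has independent standard Gaussian rows $v_r$ and is independent of $(b,\tau,\sigma)$. For $\beta=2,4$ one normalizes a Gaussian vector instead. By the law of large numbers and the tightness of $\tau$,

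$$
|u(r)|^2=v_r^TCv_r+o(1)\,|v_r|^2
$$

in probability, uniformly in $r$. Both $\max_{l\le L}|v_{r_l}|^2/\ln L$ and $\max_{l\le L}(e^Tv_{r_l})^2/\ln L$ tend to $2$ in probability, for any unit vector $e$. Taking $e$ to be the top eigenvector of $C$ proves the convergence of the maximum. The convergence of the mean follows from the law of large numbers.

Now let $\beta=1$ and suppose that $s$ has the law of $\vartheta\tau$ for a constant $\vartheta$. We show that $\vartheta=2$ and $\langle\tau\rangle<\infty$. This contradicts the almost sure inequality $s<2\tau$.

For $\epsilon>0$, both facts follow from (33). For $\epsilon=0$, Eq. (10a) says that $G^{1/2}C^{-1}G^{1/2}$ is a standard Wishart matrix with $M+3$ degrees of freedom, independent of $b$. Its eigenvalues $x_1<x_2$ have density proportional to $(x_1x_2)^{M/2}(x_2-x_1)e^{-(x_1+x_2)/2}$, and its eigenvectors are independent of them [18]. With $e$ the first eigenvector and $\kappa=e^TGe$,

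$$
\kappa/x_1\leq s/2\leq\tau\leq\kappa/x_1+\Sigma/x_2.
$$

As $x\to0$, $\operatorname{Prob}(x_1<x)\sim\mathrm{const}\cdot x^{M/2+1}$ and $\operatorname{Prob}(x_2<x)=O(x^{M+3})$. Since $\kappa$ and $\Sigma$ are bounded, as $T\to\infty$ we get

$$
\operatorname{Prob}(s>2T)\sim\operatorname{Prob}(\tau>T)\sim\mathrm{const}\cdot T^{-M/2-1}.
$$

Both facts follow.

In an ideal cavity, (31) and (32) show that $(t,\alpha,\xi)$ has density

$$
\frac{M-1}{4\pi^2(M+1)!}\,(1-|t|^2)^M(\alpha^2-|\xi|^2)^{M/2}e^{-\alpha+\operatorname{Re}\bar\xi t}.
$$

With $x=|\xi|$, we have $\int_{|t|<1}(1-|t|^2)^Me^{\operatorname{Re}\bar\xi t}d^2t=\pi M!\,(2/x)^{M+1}\mathsf I_{M+1}(x)$. Substituting $\omega=1/s=\alpha-x$ gives (18). ∎

## IV. Conclusion

In each Dyson class the limiting field inside the cavity is Gaussian with a random covariance, and (10) gives the joint law of that covariance and the outgoing wave. For $\beta=2,4$ the covariance is a single number, which explains the dependence on the sum of intensities found in [2]. For $\beta=1$ it also contains the phase rigidity, which changes both the multipoint law and the law of the maximum.

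The proofs concern Gaussian ensembles at the band centre with a fixed number of channels. They do not address non-Gaussian Hamiltonians or partially broken time-reversal invariance.

## Appendix A: Proof of the Lemma

Let $H'$ have $N'$ sites. Its weight is $e^{-N_\beta\operatorname{Tr}H'^2}$, with $N_1=N/4$ and $N_2=N_4=N/2$. Let $Q$ have weight $e^{-N_\beta\operatorname{Tr}Q^2}$. It is a $2\times2$ quaternion Hermitian matrix for $\beta=1$, a $2\times2$ complex Hermitian matrix for $\beta=2$, and a $4\times4$ real symmetric matrix for $\beta=4$.

Split the space on which $Q$ acts into two equal halves, with projectors $\pi_\pm$. Put $\Lambda=\pi_+-\pi_-$ and $\mathcal X=X\otimes\pi_++X^\dagger\otimes\pi_-+i\eta\,\mathbf 1\otimes\Lambda$.

For $\beta=1,4$ define $\operatorname{pf}\mathcal Y=\operatorname{Pf}[\mathcal Y(\Omega_1\otimes\Omega_2)]/\operatorname{Pf}[\Omega_1\otimes\Omega_2]$. Here $(\Omega_1,\Omega_2)=(\mathbf 1,\Omega)$ for $\beta=1$ and $(\Omega,\mathbf 1)$ for $\beta=4$. For $\beta=2$ let $\operatorname{pf}=\det$. We need the following form of the duality of [16, 17]:

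$$
\big\langle|\det(i\eta+X-H')|^2\big\rangle=\big\langle\operatorname{pf}(\mathcal X-H'\otimes\mathbf 1)\big\rangle_{H'}=\big\langle\operatorname{pf}(\mathcal X+i\,\mathbf 1\otimes Q)\big\rangle_Q. \tag{A1}
$$

The first equality holds before averaging. For the second, write the Pfaffian as a Berezin integral over a matrix $\chi$ of anticommuting variables with four columns. The terms containing $H'$ and $Q$ are $\pm\frac12\operatorname{Tr}H'T_1$ and $\pm\frac i2\operatorname{Tr}QT_2$, where

$$
T_1=\Omega_1\chi\Omega_2\chi^T,\qquad T_2=\Omega_2\chi^T\Omega_1\chi.
$$

These matrices have the transposition symmetries of $H'$ and $Q$, respectively. The two Gaussian averages are therefore $\exp(\operatorname{Tr}T_1^2/16N_\beta)$ and $\exp(-\operatorname{Tr}T_2^2/16N_\beta)$. They agree because $\operatorname{Tr}T_1^2=-\operatorname{Tr}T_2^2$. For $\beta=2$ the same argument applies to the determinant, with two-column matrices $\psi,\bar\psi$ and with $T_1=\psi\bar\psi^T$, $T_2=\bar\psi^T\psi$.

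Let $q_j$ be the eigenvalues of $Q$, with Kramers pairs counted once, and put $d(Q)=\prod_j(iq_j)$. The last Pfaffian in (A1) is $d(Q+\eta\Lambda)^{N'-M}$ times the Pfaffian on the first $M$ sites. Take $c_N=\langle|d(Q)|^{N'}\rangle$. The reference weight for the eigenvalues is then

$$
\prod_j|q_j|^{N'}e^{-Nq_j^2/2}\prod_{i<j}|q_i-q_j|^{4/\beta}.
$$

Weyl's inequality gives $|d(Q+\eta\Lambda)|\leq\prod_j(|q_j|+\eta)$. By Laplace's method, the region outside any neighbourhood of the points $q_j=\pm1$ contributes an exponentially small fraction of $c_N$. Near those points the integrand is bounded relative to the reference weight.

Each pair of equal signs costs a factor $N^{-2/\beta}$ through the Vandermonde product. Only the points with equally many signs $+$ and $-$ therefore survive. There $Q$ is a Haar conjugate of $\Lambda$ and $d(Q)=1$, and the absorption contributes $\exp(\frac\epsilon2\operatorname{tr}\Lambda Q)$.

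By the cosine–sine decomposition, a conjugation commuting with $\pi_\pm$ reduces such a $Q$ to blocks $\left(\begin{smallmatrix}\lambda&\mu\\\mu&-\lambda\end{smallmatrix}\right)$. It leaves $\mathcal X$ and $\operatorname{pf}$ unchanged. There are two equal blocks for $\beta=1$, one block for $\beta=2$, and two blocks with parameters $\lambda_1,\lambda_2$ for $\beta=4$.

The numbers $(1+\lambda_j)/2$ are the squared cosines of the principal angles between a fixed and a uniformly random subspace. The subspaces are lines in $\mathbb H^2$, lines in $\mathbb C^2$ and planes in $\mathbb R^4$, respectively. Their Jacobi laws [18, 19] are exactly (9).

Finally, $\frac12\operatorname{tr}\Lambda Q=\sum_j\lambda_j$, and the Pfaffian on the first $M$ sites tends to $\prod_j\operatorname{Det}\mathcal M_X(\lambda_j)$. All estimates are uniform for bounded $X$. ∎

## Appendix B: Relation to Fyodorov and Safonova

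Let $\beta=2$ and $M\geq2$, so that the contour integrals below converge absolutely. Put

$$
J(z)=\frac{z^2-1}2\sum_c\frac{|a_c|^2}{g_c+z},\qquad q=\frac{J(z)-J(\lambda)}{z-\lambda},\qquad\ell=\Pi'/\Pi.
$$

For $I>0$ let $\lambda_1>1$ solve $J(\lambda_1)=I$. In (10b) write $\delta(\Delta)=\frac1{2\tau}\int\frac{dz}{2\pi i}e^{z\Delta/2\tau}$, along a vertical line with $1<\operatorname{Re}z<\lambda_1$. The Gaussian integral over $b$ gives

$$
p(\tau)=\frac1{\tau^3}\int\frac{dz}{2\pi i}\int_{-1}^1d\lambda\,\frac{\Pi(\lambda)}{\Pi(z)}\,e^{J(z)/\tau}\Big[q^2+\tau\partial_\lambda q-J(\lambda)\partial_zq-\tau J(\lambda)\frac{\ell(\lambda)-\ell(z)}{z-\lambda}\Big].
$$

Integrate the last term by parts in $\lambda$ and in $z$, using that $\Pi J$ vanishes at $\lambda=\pm1$. It becomes $[\tau J'(\lambda)+J(\lambda)J'(z)]/(z-\lambda)$. The whole bracket then reduces to $q\,(\tau+J(z))/(z-\lambda)$.

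On the contour $\operatorname{Re}J(z)\leq J(\operatorname{Re}z)<I$, and so

$$
\int_0^\infty\frac{\tau+J}{\tau^4}\,e^{-(I-J)/\tau}d\tau=\frac d{dI}\,I\,\frac d{dI}\,\frac1{I-J}.
$$

For $\operatorname{Re}z>1$, $\operatorname{Im}J(z)$ has the sign of $\operatorname{Im}z$. Closing the contour to the right therefore picks up only the pole $z=\lambda_1$, and

$$
\mathcal P(I)=\frac d{dI}\,I\,\frac d{dI}\left[\frac1{J'(\lambda_1)}\int_{-1}^1\frac{\Pi(\lambda)}{\Pi(\lambda_1)}\,\frac{I-J(\lambda)}{(\lambda_1-\lambda)^2}\,d\lambda\right].
$$

These are Eqs. (11)–(13) of [2], including the absorption factor of their Remark 2.
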